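\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assume}{Assumption}

\DeclareMathOperator{\Tr}{Tr}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\1{\mathbf 1}
\def\e{\epsilon}
\def\a{\alpha}
\def\bS{\mathbb S}
\def\cA{\mathcal A}
\def\cK{\mathcal K}
\def\pa{\partial}

\title{An elementary proof of the long-time limit\\ for prediction against a limited adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayraktar, Ekren and Zhang described the long-time behavior of the expert
prediction game in which the adversary corrupts one expert per round. We give a
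short, self-contained proof of their two main theorems. Up to a small error, a
mollification of the discrete value function is a classical supersolution of an
equation that penalizes unbalanced strategies. The classical maximum principle
can therefore replace the comparison theorem for viscosity solutions. The same
argument shows that the scaled value functions converge even when the payoff is
not strictly monotone.
\end{abstract}

\section{Introduction}

In prediction with expert advice, a forecaster follows one of $N$ experts in each
of $M$ rounds and is judged by how far he falls behind them; see \citet{CL}. When
an adversary controls the gains, the minimax regret is of order $\sqrt M$, and
\citet{DK} identified its leading coefficient through a nonlinear parabolic
equation. Smooth sub- and supersolutions of such equations yield regret bounds
\citep{R,KKW}, and the method has recently been extended to games with switching
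costs \citep{AB}.

\citet{BEZ} considered random experts and an adversary who overwrites one gain in
each round. Their two main theorems (Section 4.1 of that paper) assume that the
adversary can make all expected gains equal, that is, can play a \emph{balanced}
strategy in the sense of \citet{GPS}. The first theorem says that the upper and
lower limits of the scaled values are a subsolution and a supersolution of an
equation with a discontinuous Hamiltonian. It also bounds them from below by the
solution $U$ of a second equation, which involves only balanced strategies. The
second theorem says that both limits equal $U$ if the payoff is strictly monotone.
The proofs combine the method of \citet{BS} with the comparison theorem of
\citet{GGIS}, which rests on doubling the variables and on the maximum principle
for semicontinuous functions.

Our first contribution is a proof of both theorems, including the existence and
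uniqueness of $U$, from von Neumann's minimax theorem, Taylor's formula and the
linear heat equation. Instead of ruling out unbalanced strategies, we keep their
cost in the Hamiltonian, as a penalty of weight $\sqrt M$. The penalized
Hamiltonian is continuous and convex, and it dominates both limiting Hamiltonians.
Mollifying the value of the $M$-round game gives a \emph{smooth} supersolution for
it. This single barrier lies above every subsolution of either limiting equation,
essentially by the definition of a subsolution.

The second contribution requires no further work. The upper limit of the scaled
values is itself a subsolution, so it lies below the lower limit. Hence the scaled
values converge without strict monotonicity, in particular for the usual payoff
$\max_i x^i$. To our knowledge this is new. It does not follow from a comparison
principle for the discontinuous equation, since that principle is false
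(Example~\ref{ex}).

The closest antecedent of our method is \citet{K}, who mollifies a discrete value
function to obtain the rate $M^{-1/6}$ in the central limit theorem of \citet{P};
see \citet{BJ} for related uses of mollification. Lemma~\ref{lem:barrier} adapts
Krylov's argument. His increments are centered, and he compares with a
continuous-time control problem. Here the controls carry a drift of order
$\sqrt M$, and the additional observation is that this drift has a sign and can be
kept as a penalty. The passage to the limit in Theorem~\ref{thm:one}(a) is the
standard one of \citet{BS}, shortened by the penalty.

Section~\ref{sec:game} describes the game and reduces it to a control problem.
Section~\ref{sec:pde} introduces the limiting equations and their penalized
version. The main results are proved in Section~\ref{sec:main}, with one lemma
deferred to the Appendix.

\subsection{Notations}
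Throughout, $N\ge2$, $e^1,\dots,e^N$ are the coordinate vectors of $\R^N$,
$\1=(1,\dots,1)$, and $\R^N_+=[0,\infty)^N$. We write $\bS_N$ for the symmetric
$N\times N$ matrices, $|\cdot|$ for the Euclidean norm, and $\nabla$ for
differentiation in $x$. A function is \emph{sublinear} if it is subadditive and
positively homogeneous. Constants $C$ depend only on $N$ and may vary between
occurrences.

\section{Problem Formulation}\label{sec:game}

Fix $\mu^1,\dots,\mu^N\in[0,1]$. In each round the experts draw independent gains
in $\{0,1\}$ with means $\mu^i$. The adversary draws a pair $(J,b)$ from a law $\a$
of his choice on $\{1,\dots,N\}\times\{0,1\}$ and replaces the gain of expert $J$
by $b$. Let $\cA$ be the simplex of such laws, and let $\Delta G\in\{0,1\}^N$ be
the resulting vector of gains. The forecaster draws an expert $I$ from a law
$\phi$ of his choice. All these draws are independent, and the vector of regrets
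moves by $\Delta X=\Delta G-\Delta G^I\1$. For a horizon $M$ and a payoff $\Phi$,
the value function is given by
\begin{equation}\label{eq:V}
V^M(M,x)=\Phi(x),\qquad
V^M(m,x)=\min_\phi\max_{\a\in\cA}\E^{\phi,\a}\big[V^M(m+1,x+\Delta X)\big].
\end{equation}

\begin{assume}\label{as}
For all $x\in\R^N$, $y\in\R^N_+$ and $r>0$:
\begin{enumerate}[(i)]
\item $\Phi$ is Lipschitz and increasing, that is, $\Phi(x+y)\ge\Phi(x)$;
\item $\Phi(rx)=r\Phi(x)$ and $\Phi(x+r\1)=\Phi(x)+r$;
\item $\Phi(x+y)\ge\Phi(x)+\frac\theta N\,y\cdot\1$, for a fixed $\theta>0$.
\end{enumerate}
\end{assume}

To $\a\in\cA$ we attach the best expected gain, the vector of shortfalls from it,
and the matrix of second moments, all continuous in $\a$:
\[
c_\a=\max_i\E^\a[\Delta G^i],\qquad
d_\a=c_\a\1-\E^\a[\Delta G]\in\R^N_+,\qquad
Q_\a=\E^\a[\Delta G\,\Delta G^\top].
\]
The set of balanced strategies is $\cA_B=\{\a\in\cA:d_\a=0\}$. As in the two
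theorems of \citet{BEZ}, \emph{we always assume that $\cA_B\ne\emptyset$ and that
(i) and (ii) hold}. When (iii) is not assumed, we put $\theta=0$.

Let $\cK$ be the class of functions $f:\R^N\to\R$ such that
\[
f(x+r\1)=f(x)+r,\qquad f(x+y)\ge f(x)+\tfrac\theta N\,y\cdot\1
\qquad(x\in\R^N,\ r\in\R,\ y\in\R^N_+).
\]
It contains $\Phi$ and is preserved by translations, addition of constants,
averages and maxima. Its elements are $1$-Lipschitz, because $x\le y+|x-y|\1$
coordinatewise. If $f\in\cK$, $\varphi$ is smooth, and $f-\varphi$ has a local
extremum at $x$, then moving $x$ along $\pm\1$ and $\pm e^i$ gives
\begin{equation}\label{eq:touch}
\nabla\varphi(x)\cdot\1=1,\qquad \pa_i\varphi(x)\ge\theta/N\quad\text{for all }i.
\end{equation}

We continue the recursion \eqref{eq:V} to negative $m$. With $h=M^{-1/2}$, define
the scaled value function, for all $t\le1$, and a one-step operator by
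\[
u^M(t,x)=h\,V^M(\lceil Mt\rceil,x/h),\qquad
T\psi(t,x)=\max_{\a\in\cA}\big\{\E^\a[\psi(t+h^2,x+h\Delta G)]-hc_\a\big\}.
\]
The next lemma removes the forecaster from the problem. A similar reduction
appears in \citet[Section 4.2]{BEZ}, for the case $\cA_B=\emptyset$.

\begin{lemma}\label{lem:dpp}
We have $u^M(1,\cdot)=\Phi$, $u^M(t,\cdot)\in\cK$ for $t\le 1$, and $u^M=Tu^M$ for
$t\le1-h^2$. Moreover, for $s,t\le1$ and $x,y\in\R^N$,
\begin{equation}\label{eq:mod}
|u^M(t,x)-u^M(s,y)|\le|x-y|+\sqrt{N(|t-s|+h^2)}.
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity, $u^M(t,\cdot)=\Phi$ for $1-h^2<t\le1$. If
$f=u^M(t+h^2,\cdot)\in\cK$, then \eqref{eq:V} reads
\[
u^M(t,x)=\min_\phi\max_\a\big\{\E^\a[f(x+h\Delta G)]-h\,\phi\cdot\E^\a[\Delta G]\big\}.
\]
The expression in braces is affine in each of $\phi$ and $\a$. Exchanging the
minimum and the maximum gives $u^M(t,\cdot)=Tu^M(t,\cdot)\in\cK$, and the first
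sentence follows by induction.

It remains to prove \eqref{eq:mod} for $x=y$ and $s<t$. Let
$n=\lceil Mt\rceil-\lceil Ms\rceil$, so that $h^2n\le t-s+h^2$. Since
$\Delta G-c_\a\1=(\Delta G-\E^\a[\Delta G])-d_\a$, iterating $u^M=Tu^M$ gives
\[
u^M(s,x)=\max_{\a_1,\dots,\a_n}
\E\Big[u^M\Big(t,\;x+hY_n-h\sum_{k=1}^nd_{\a_k}\Big)\Big],
\qquad Y_n=\sum_{k=1}^n\big(\Delta G_k-\E^{\a_k}[\Delta G]\big),
\]
where $\a_k$ may depend on the earlier gains. As $Y$ is a martingale,
$\E|Y_n|^2\le Nn$. Dropping the terms $d_{\a_k}\in\R_+^N$ yields
$u^M(s,x)\le u^M(t,x)+h\sqrt{Nn}$. Choosing every $\a_k$ in $\cA_B$ yields
$u^M(s,x)\ge u^M(t,x)-h\sqrt{Nn}$.
\end{proof}

\section{PDEs for the long-time regime}\label{sec:pde}

For $p\in\R^N_+$, let $\cA(p)=\{\a\in\cA:p\cdot d_\a=0\}$. These are the strategies
under which every expert $i$ with $p_i>0$ has the best expected gain. The two
equations of \citet{BEZ}, posed on $[0,1)\times\R^N$, are
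\begin{align}
\pa_tu+H(\nabla u,\nabla^2u)&=0,&
H(p,S)&=\tfrac12\max_{\a\in\cA(p)}\Tr(Q_\a S),\label{eq:pde}\\
\pa_tU+H_B(\nabla^2U)&=0,&
H_B(S)&=\tfrac12\max_{\a\in\cA_B}\Tr(Q_\a S).\label{eq:pdeB}
\end{align}
Clearly $H(p,S)\ge H_B(S)$, with equality if all $p_i>0$. We will work with the
penalized Hamiltonians
\[
H_\lambda(p,S)=\max_{\a\in\cA}\big\{\tfrac12\Tr(Q_\a S)-\lambda\,p\cdot d_\a\big\},
\qquad \lambda>0,\quad(p,S)\in\R^N\times\bS_N .
\]
They are continuous and sublinear, and $H_\lambda(p,S)\ge H_B(S)$.

\begin{lemma}\label{lem:taylor}
\begin{enumerate}[(a)]
\item If $p\in\R^N_+$, then $H_\lambda(p,S)$ decreases to $H(p,S)$ as
$\lambda\uparrow\infty$.
\item If $\psi$ is smooth and $\nabla\psi(t,x)\cdot\1=1$, then at $(t,x)$
\[
\Big|\frac{T\psi-\psi}{h^2}-\pa_t\psi-H_{\sqrt M}(\nabla\psi,\nabla^2\psi)\Big|
\le C\big(h\|\nabla^3\psi\|+h\|\pa_t\nabla\psi\|+h^2\|\pa_t^2\psi\|\big),
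\]
where $\|\cdot\|$ is the supremum norm on $[t,t+h^2]\times(x+[0,h]^N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The penalty $p\cdot d_\a$ is nonnegative and vanishes on $\cA(p)$, so
$H_\lambda$ is nonincreasing in $\lambda$ and $H_\lambda\ge H$. Hence
$\lambda\,p\cdot d_{\a_\lambda}$ stays bounded along maximizers $\a_\lambda$. Any
cluster point $\a$ of these as $\lambda\to\infty$ lies in $\cA(p)$, and
$\lim H_\lambda\le\frac12\Tr(Q_\a S)\le H$.

(b) Expand $\psi(t+h^2,x+h\Delta G)$ to first order in time and second order in
space, and use $\nabla\psi\cdot\E^\a[\Delta G]-c_\a=-\nabla\psi\cdot d_\a$.
Uniformly in $\a$, the remainder is at most $h^2$ times the stated bound.
\end{proof}

By (a), $H$ is upper semicontinuous on $\R^N_+\times\bS_N$. It dominates the
continuous function $H_B$ and agrees with it on a dense set. Its upper and lower
semicontinuous envelopes are therefore $H^*=H$ and $H_*=H_B$.

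\begin{definition}
A continuous function $w$ on $[0,1]\times\R^N$ is a (viscosity)
\emph{subsolution} of $\pa_tw+F(\nabla w,\nabla^2w)=0$ if, for every smooth
$\varphi$, the inequality $\pa_t\varphi+F^*(\nabla\varphi,\nabla^2\varphi)\ge0$
holds at each local maximum of $w-\varphi$ in $[0,1)\times\R^N$. It is a
\emph{supersolution} if $\pa_t\varphi+F_*(\nabla\varphi,\nabla^2\varphi)\le0$ at
each local minimum, and a \emph{solution} if it is both. For $F=H$ we consider only
functions $w$ that are increasing in $x$, so that $\nabla\varphi\in\R^N_+$ at these
points.
\end{definition}

Comparing a subsolution with a \emph{smooth} supersolution takes only the classical
argument, which we recall. Note that uniformly continuous functions grow at most
linearly.

\begin{lemma}\label{lem:max}
Let $F:\R^N\times\bS_N\to\R$ be sublinear, let $0\le a<b\le1$, and let $w,\psi$ be
uniformly continuous on $[a,b]\times\R^N$. Suppose that $w$ is a subsolution for
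$F$, and that on $(a,b)\times\R^N$ the function $\psi$ is smooth and
$\pa_t\psi+F(\nabla\psi,\nabla^2\psi)\le0$. If $w\le\psi$ at $t=b$, then
$w\le\psi$ on $[a,b]\times\R^N$.
\end{lemma}

\begin{proof}
Let $\chi=e^{-Kt}(1+|x|^2)/(t-a)$. Then $\pa_t\chi\le-K\chi$ and
$|\nabla\chi|+|\nabla^2\chi|\le C\chi$, so
$\pa_t\chi+F(\nabla\chi,\nabla^2\chi)<0$ once $K$ is large. By sublinearity,
$\varphi=\psi+\delta\chi$ satisfies the same strict inequality for every
$\delta>0$. If $w>\psi$ somewhere, then for small $\delta$ the function
$w-\varphi$ attains a positive maximum in $(a,b)\times\R^N$, since it is negative
at $t=b$ and tends to $-\infty$ as $|x|\to\infty$ or $t\downarrow a$. This
contradicts the subsolution property.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Convergence of the scaled value functions}

Fix a smooth probability density $\rho$ with compact support in
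$(1,2)\times\{|y|<1\}$, and write
\[
f_\e(t,x)=\int f(t-\e^2s,\,x-\e y)\,\rho(s,y)\,ds\,dy .
\]
The key step is that the game supplies its own barrier.

\begin{lemma}\label{lem:barrier}
For each $M\ge1$ there is a smooth Lipschitz function $\psi$ on $[0,1]\times\R^N$
such that
\[
\pa_t\psi+H_{\sqrt M}(\nabla\psi,\nabla^2\psi)\le0,\qquad
u^M\le\psi\le u^M+CM^{-1/6}.
\]
\end{lemma}

\begin{proof}
Let $\e=h^{1/3}=M^{-1/6}$, so that $h\le\e\le 1$. The function $v=(u^M)_\e$ is
smooth for $t\le1+\e^2$, and $\nabla v\cdot\1=1$. By \eqref{eq:mod},
$|v-u^M|\le C\e$ for $t\le1$, and $u^M$ oscillates by at most $C\e$ over each
region of integration. Since the derivatives of $\rho$ have integral zero, it
follows that
\[
|\pa_t^j\nabla^kv|\le C\e^{1-2j-k},\qquad 1\le j+k\le3 .
\]
A maximum of averages is at most the average of the maxima, so
$Tv\le(Tu^M)_\e=v$ for $t\le1$. Lemma~\ref{lem:taylor}(b) now gives
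\[
\pa_tv+H_{\sqrt M}(\nabla v,\nabla^2v)\le C(h\e^{-2}+h^2\e^{-3})\le C\e .
\]
Take $\psi=v+C\e(2-t)$ with $C$ large enough.
\end{proof}

On $[0,1]\times\R^N$, set
\[
\overline u(t,x)=\limsup_{(M,s,y)\to(\infty,t,x)}u^M(s,y),\qquad
\underline u(t,x)=\liminf_{(M,s,y)\to(\infty,t,x)}u^M(s,y).
\]
By Lemma~\ref{lem:dpp}, these are finite and coincide with the upper and lower
limits of $u^M(t,x)$ at the fixed point $(t,x)$. They belong to $\cK$ for each $t$
and satisfy \eqref{eq:mod} with $h=0$. In particular, they are uniformly
continuous.

\begin{theorem}\label{thm:one}
Let $\cA_B\neq\emptyset$ and let Assumption~\ref{as} (i) and (ii) hold.
\begin{enumerate}[(a)]
\item The function $\overline u$ is a subsolution of \eqref{eq:pde},
$\underline u$ is a supersolution of \eqref{eq:pde}, and
$\overline u(1,\cdot)=\underline u(1,\cdot)=\Phi$.
\item If $w$ is a uniformly continuous subsolution of \eqref{eq:pde} or of
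\eqref{eq:pdeB} with $w(1,\cdot)\le\Phi$, then
\[
w\le u^M+CM^{-1/6}\qquad\text{for every }M\ge1 .
\]
\item We have $\overline u=\underline u$, and $u^M$ converges to this function
locally uniformly.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The terminal values follow from $u^M(1,\cdot)=\Phi$ and the preceding
paragraph. Let $\overline u-\varphi$ have a local maximum at
$z_0\in[0,1)\times\R^N$. After adding $|z-z_0|^4$ to $\varphi(z)$, the maximum is
strict on a compact neighborhood $D$ of $z_0$ in $[0,1)\times\R^N$. Let
$M\to\infty$ along a sequence with $u^M(z_0)\to\overline u(z_0)$, and let $z_M$
maximize $u^M-\varphi$ on $D_M=\{(t,x)\in D:Mt\in\mathbb Z\}$. The sets $D_M$
contain points tending to $z_0$. By \eqref{eq:mod}, any cluster point $z$ of
$(z_M)$ therefore satisfies
$(\overline u-\varphi)(z)\ge(\overline u-\varphi)(z_0)$, and so $z_M\to z_0$.

For large $M$, \eqref{eq:touch} thus holds at $z_M$, and all the points
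$z_M+(h^2,h\Delta G)$ lie in $D_M$. Since $T$ is monotone and commutes with adding
constants, $u^M=Tu^M$ implies $T\varphi(z_M)\ge\varphi(z_M)$. Fix $\lambda>0$. For
large $M$, Lemma~\ref{lem:taylor} gives
\[
o(1)\le\pa_t\varphi+H_{\sqrt M}(\nabla\varphi,\nabla^2\varphi)
\le\pa_t\varphi+H_\lambda(\nabla\varphi,\nabla^2\varphi)\qquad\text{at }z_M .
\]
Letting $M\to\infty$ and then $\lambda\to\infty$, we obtain
$\pa_t\varphi+H(\nabla\varphi,\nabla^2\varphi)\ge0$ at $z_0$.

At a local minimum $z_0$ of $\underline u-\varphi$, the symmetric construction
gives minimizers $z_M\to z_0$ at which \eqref{eq:touch} holds and
$T\varphi\le\varphi$. Hence
\[
\pa_t\varphi+H_B(\nabla^2\varphi)
\le\pa_t\varphi+H_{\sqrt M}(\nabla\varphi,\nabla^2\varphi)\le o(1)
\qquad\text{at }z_M .
\]
As $H_*=H_B$, letting $M\to\infty$ proves the supersolution property.

(b) Both $H$ and $H_B$ are at most $H_{\sqrt M}$, so $w$ is a subsolution for
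$H_{\sqrt M}$. By Lemma~\ref{lem:max}, it lies below the function $\psi$ of
Lemma~\ref{lem:barrier}.

(c) Take $w=\overline u$ in (b) and let $M\to\infty$ to get
$\overline u\le\underline u$. The convergence is locally uniform by
\eqref{eq:mod}.
\end{proof}

\begin{remark}
The proof never has to decide whether an optimal strategy for finite $M$ belongs to
$\cA(\nabla\varphi)$. Also, since we expand in $\Delta G$ rather than $\Delta X$,
we do not need the identity $\nabla^2\varphi\,\1=0$, which a test function may fail
to satisfy.
\end{remark}

\subsection{Growth of regret}

To identify the limit, we need the following uniqueness statement. Its proof, in
the Appendix, is one more application of mollification and Lemma~\ref{lem:max}.

\begin{lemma}\label{lem:unique}
Two uniformly continuous solutions of \eqref{eq:pdeB} that agree at $t=1$ are
equal.
\end{lemma}

\begin{theorem}\label{thm:two}
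Let $\cA_B\neq\emptyset$ and let Assumption~\ref{as} (i) and (ii) hold.
\begin{enumerate}[(a)]
\item Equation \eqref{eq:pdeB} has exactly one uniformly continuous solution $U$
with $U(1,\cdot)=\Phi$, and on $[0,1]\times\R^N$
\[
\lim_{M\to\infty}\frac1{\sqrt M}V^M\big(\lceil Mt\rceil,\sqrt Mx\big)
=\underline u(t,x)\ge U(t,x).
\]
\item If Assumption~\ref{as} (iii) also holds, then $\overline u$ is a subsolution
and $\underline u$ is a supersolution of \eqref{eq:pdeB}, both are equal to $U$,
and, locally uniformly in $(t,x)$,
\[
V^M\big(\lceil Mt\rceil,\sqrt Mx\big)=U(t,x)\sqrt M+o(\sqrt M).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose first that (iii) holds. By \eqref{eq:touch}, the gradient of a test
function touching $\overline u=\underline u$ has positive coordinates, so
$H^*=H_*=H_B$ at the point of contact. By Theorem~\ref{thm:one}, this function
solves \eqref{eq:pdeB} with terminal value $\Phi$. Together with
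Lemma~\ref{lem:unique}, this proves (b).

In general, let $\ell(x)=x\cdot\1/N$. The payoff $\frac12(\Phi+\ell)$ satisfies
(i)--(iii) with $\theta=\frac12$, so it is the terminal value of a uniformly
continuous solution $\tilde U$ of \eqref{eq:pdeB}. Since $H_B$ is positively
homogeneous and $\nabla^2\ell=0$, the function $U=2\tilde U-\ell$ is a solution
with terminal value $\Phi$. It is unique by Lemma~\ref{lem:unique}. The rest of (a)
follows from Theorem~\ref{thm:one}(b) with $w=U$ and Theorem~\ref{thm:one}(c).
\end{proof}

Theorems~\ref{thm:one}(a) and \ref{thm:two}(a) contain the first theorem of
\citet[Section 4.1]{BEZ}, and Theorem~\ref{thm:two}(b) contains the second. Without
(iii), Theorem~\ref{thm:one} identifies the limit as the largest uniformly
continuous subsolution of \eqref{eq:pde} with terminal value $\Phi$. An example
from the same paper shows that \eqref{eq:pde} can have other solutions.

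\begin{example}\label{ex}
Take $N=3$, $\mu=(0,1,1)$ and $\Phi(x)=\max_ix^i$. The only balanced strategy is
$(J,b)=(1,1)$, under which $\Delta G=\1$. Since $\Phi$ is affine along $\1$, we get
$U(t,\cdot)=\Phi$, and $U$ also solves \eqref{eq:pde} because $H_*=H_B\le H^*$. Now
let $(J,b)$ be uniform on $\{(2,0),(3,0)\}$. The last two coordinates of
$\Delta G-c_\a\1$ are then $\pm(\frac12,-\frac12)$ with equal probabilities. Using
this strategy in every round, the central limit theorem gives
$\underline u(0,0)\ge1/\sqrt{2\pi}>0=U(0,0)$.
\end{example}

\section{Conclusion}

When balanced strategies exist, the scaled value of the $M$-round game is within
$CM^{-1/6}$ of a classical supersolution of a penalized equation. This gives the
long-time behavior of the regret in both regimes:
\begin{enumerate}[(i)]
\item \emph{Under Assumption~\ref{as} (i) and (ii):} the scaled values converge to
the largest uniformly continuous subsolution of \eqref{eq:pde} with terminal value
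$\Phi$. This limit is a solution and is at least $U$; see Theorems~\ref{thm:one}
and \ref{thm:two}(a).
\item \emph{Under Assumption~\ref{as} (iii) as well:} the limit is $U$; see
Theorem~\ref{thm:two}(b).
\end{enumerate}

\appendix
\section*{Appendix A.}

For linear equations, viscosity supersolutions are also supersolutions in the
probabilistic and distributional senses \citep{L,I}. The argument below proves the
constant coefficient case of this known fact directly.

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
Let $U$ and $W$ be the two solutions. By symmetry it suffices to show $U\le W$. Fix
$\a\in\cA_B$, put $L=\pa_t+\frac12\Tr(Q_\a\nabla^2)$, and let $Z$ be a centered
Gaussian vector with covariance $Q_\a$. Since $W$ is a supersolution and
$\frac12\Tr(Q_\a S)\le H_B(S)$, the function $-W$ is a subsolution of $Lw=0$.

Let $0<s\le1$, and let $f\le W(s,\cdot)$ be smooth, with bounded derivatives of all
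positive orders. The function $\psi(t,x)=-\E[f(x+\sqrt{s-t}\,Z)]$ solves the heat
equation $L\psi=0$ for $t<s$, so Lemma~\ref{lem:max} gives $-W\le\psi$ on
$[0,s]\times\R^N$. Being uniformly continuous, $W(s,\cdot)$ is a uniform limit of
such functions $f$. Hence
\[
W(t,x)\ge\E\big[W(s,x+\sqrt{s-t}\,Z)\big],\qquad0\le t\le s\le1 .
\]
By averaging, $W_\e$ satisfies the same inequality for $2\e^2\le t\le s\le1$. Its
derivatives of positive order are bounded, so letting $s\downarrow t$ in Taylor's
formula gives $LW_\e\le0$. As $\a\in\cA_B$ was arbitrary,
$\pa_tW_\e+H_B(\nabla^2W_\e)\le0$ on $(2\e^2,1)\times\R^N$. Lemma~\ref{lem:max} now
yields $U\le W_\e+\sup|W_\e-W|$ on $[2\e^2,1]\times\R^N$. Letting $\e\to0$ gives
$U\le W$ for $t>0$, and by continuity for $t=0$.
\end{proof}

\end{document}
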